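# Causal Discovery via Risk Extrapolation, One Equation at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that exploits non-causal correlations can fail when its inputs are intervened on. Krueger et al. (2021) proved that equalizing risks rules this out in linear structural equation models: a linear predictor whose squared error is the same under three interventions on each input must have the causal coefficients. We give a direct, one-paragraph proof. We write the residual as a linear combination of the structural equations. An intervention breaks just one equation, so it tests just one coefficient. The proof needs no extremal choice of variable, no reference domain, and no computation of cross moments. It also extends with little change to models with feedback and to interventions on only some inputs.

## 1 Introduction

Prediction systems are often used on data unlike their training data. **Out-of-distribution (OOD) generalization** asks for predictors that survive this change, given data from several training domains. Krueger et al. (2021) proposed **Risk Extrapolation (REx)**, which favors predictors whose training risks are both small and equal.

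Their main theorem says that equal risks identify the causal mechanism of the target in a linear model, using three domains per input. The obstacle in proving it is that interventions propagate. Setting one input moves its descendants, and errors in their coefficients may cancel. The original proof avoids cancellation by assuming that some coefficient is wrong and intervening on a causally last variable with a wrong coefficient.

We remove the obstacle by changing coordinates. An intervention can move many *variables*, but it breaks only one *equation*. Once the residual is written in terms of the equations, only one term responds to the intervention, and nothing can cancel it.

This note provides:

1. A direct proof of the theorem, for arbitrary square-integrable noise (see Table 1).
2. Two short extensions, which show that the proof depends neither on a causal order nor on having interventions on the other inputs.

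| Step | Krueger et al. (2021) | This note |
|---|:-:|:-:|
| Argue by contradiction from a last wrong coefficient | yes | no |
| Compare with the observational domain | yes | no |
| Expand cross moments | yes | no |
| Write a linear form in a basis | no | yes |
| Use that a quadratic has at most two roots | yes | yes |

*Table 1: Steps in the two proofs of Theorem 1.*

## 2 Background & Related work

A **domain** $e$ is a distribution of inputs $X=(X_1,\dots,X_p)$ and a target $Y=X_0$. The **risk** of a predictor $f$ is $\mathcal R_e(f)=\mathbb E_e\,\ell(f(X),Y)$. Following Krueger et al. (2021), $f$ **satisfies REx** over a set of domains if its risks on them are equal and no other equal-risk predictor has a smaller risk.

### 2.1 Invariance and causality

**Definitions.** A **linear structural equation model (SEM)** consists of assignments

$$
X_i\leftarrow\sum_{k\ne i}\beta_{ik}X_k+\varepsilon_i,\qquad i=0,\dots,p. \tag{1}
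$$

The **parents** of $X_i$ are the $X_k$ with $\beta_{ik}\neq0$. The resulting graph is acyclic unless we say otherwise. The noise variables have finite second moments. The **intervention** $do(X_j=t)$ replaces assignment $j$ by $X_j\leftarrow t$, and keeps the other assignments and the law of the noise. We may therefore generate all domains from one noise vector.

Each variable is computed after its parents. Hence (1) has exactly one solution for each $\varepsilon\in\mathbb R^{p+1}$, and under $do(X_j=t)$ the original parents of $X_j$ do not depend on $t$. We use acyclicity only through these two facts.

### 2.2 Earlier approaches to identification

Peters et al. (2016) identify the causes of $Y$ by requiring the distribution of the residual to be invariant. Krueger et al. (2021) adapt their extremal argument to equality of risks. That proof is the closest to ours, and we keep its idea of viewing the risk as a quadratic in the intervention value.

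Eastwood et al. (2022, Theorem 4.4) allow general domains, but assume that a certain system of quadratic conditions has only the zero solution. To deduce Theorem 1 from their result, one must still verify that assumption. Wang et al. (2024) prove identification from equal risks under additive interventions.

The coordinates we use are not new. Writing a residual in terms of the noise is standard in work on shift interventions (Rothenhäusler et al., 2021; see also Kostin et al., 2026, Appendix E.5). Our coefficient $c_j$ below is the total effect of $X_j$ on the residual. Hyttinen et al. (2012) recover direct effects from such experimental effects, including in cyclic models. Our contribution is to apply these coordinates to the REx theorem, where they make the extremal argument unnecessary.

## 3 Causal Discovery from Equal Risks

### 3.1 Linear models

**Theorem 1** (Krueger et al., 2021, Theorem 1). *Consider the linear SEM (1) and a predictor $\sum_{j=1}^p b_jX_j$. Suppose that, for each $j\ge1$, its mean squared error under $do(X_j=t)$ is the same for three distinct values of $t$. Then $b_j=\beta_{0j}$ for all $j\geq 1$.*

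*In particular, this holds if the predictor satisfies REx over any set of domains containing these interventions.*

**Proof.** Put $L_i(x)=x_i-\sum_{k\neq i}\beta_{ik}x_k$, so that (1) reads $L_i=\varepsilon_i$. This system is uniquely solvable, so $L_0,\dots,L_p$ are a basis of the linear forms on $\mathbb R^{p+1}$. Expand the residual in this basis:

$$
x_0-\sum_{k=1}^p b_kx_k=\sum_{i=0}^p c_iL_i(x). \tag{2}
$$

Fix $j\ge1$. Under $do(X_j=t)$ we still have $L_i=\varepsilon_i$ for $i\ne j$, while $L_j$ equals $t$ minus a combination of the parents of $X_j$. So the residual is $c_jt+W$, where the random variable $W$ does not depend on $t$. The risk $\mathbb E(c_jt+W)^2$ is a polynomial of degree at most two that takes one value three times, so its $t^2$ coefficient $c_j^2$ is zero. Thus the right side of (2) is just $c_0L_0$. Comparing coefficients of $x_0$ gives $c_0=1$, and comparing the others gives $b_k=\beta_{0k}$. $\square$

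**Remark.** The original setting has independent Gaussian noise. The proof above uses neither independence nor Gaussianity, so hidden confounding is allowed. Risks are compared only within each triple of domains. The original statement also displays additive noise in the predictor, although its proof omits it. Any square-integrable additive term whose joint law with $\varepsilon$ is fixed across domains is absorbed into $W$, so that reading is covered too.

### 3.2 General models

Krueger et al. also prove a companion result for nonlinear models with infinitely many domains. We include it for completeness. The argument is theirs, in condensed form.

Consider an acyclic structural causal model with jointly independent noise variables. Predictors now map inputs to distributions over $Y$. Let $f_Y(x)$ be the law of $Y$ under $do(X=x)$, and write $\ell(q,q')=\mathbb E_{y\sim q'}\ell(q,y)$. Assume that:

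1. All parents of $Y$, other than its noise variable, are inputs.
2. The set of domains $\mathcal E^I$ consists of all interventions on $X$ that keep the model acyclic with independent noise. The mechanism and noise law of $Y$ stay fixed.
3. The model is **homoskedastic**: $\ell(f_Y(x),f_Y(x))$ is a finite constant $h$.

**Theorem 2** (Krueger et al., 2021, Theorem 2). *Let $\ell$ be strictly proper, meaning that $\ell(q,q')>\ell(q',q')$ whenever $q\ne q'$. Then $f_Y$ is the unique predictor that satisfies REx over $\mathcal E^I$.*

**Proof.** In every domain, the noise of $Y$ is independent of its observed parents. Conditioning on those parents shows that $f_Y$ has risk $h$. Now let $g$ have the same risk $r$ in all domains. For each $x$, the domain $do(X=x)$ gives $r=\ell(g(x),f_Y(x))\ge h$, with equality only if $g(x)=f_Y(x)$. So the least common risk is $h$, and only $f_Y$ attains it. $\square$

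## 4 Extensions and Limits

Nothing in this section is needed for the proofs above.

### 4.1 Feedback

A graph with cycles need not have a last wrong coefficient, but expansion (2) is still available.

**Proposition 1.** *Theorem 1 holds for graphs with cycles, provided that (1) and each intervened system have exactly one solution for every value of the noise.*

**Proof Sketch.** Feedback only multiplies the term $c_jt$ by a nonzero constant. Appendix A.1 has the full proof.

### 4.2 Interventions on some of the inputs

The proof that $c_j=0$ uses only the interventions on $X_j$. It therefore also describes what happens when other inputs are left alone. Wang et al. (2024, Section 5.1) give a related sufficient condition on the children of $Y$ for additive interventions.

**Proposition 2.** *In an acyclic linear SEM, let the noise variables be centered and uncorrelated, with positive variances. Let the domains consist of three distinct interventions $do(X_j=t)$ for each $j$ in a nonempty set $J\subseteq\{1,\dots,p\}$. Among predictors $\sum_k b_kX_k$, exactly one satisfies REx with squared loss. It has the causal coefficients if and only if $J$ contains every child of $Y$.*

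**Proof Sketch.** Equal risks means exactly that $c_j=0$ on $J$. Minimizing the risk then puts nonzero weight on the equation of each child outside $J$, and on no other input's equation. Appendix A.2 has the full proof.

### 4.3 Two values per input are not enough

Let $Y=\varepsilon_0$, $X_1=Y+\varepsilon_1$ and $X_2=Y+\varepsilon_2$, with independent standard Gaussian noise. Under $do(X_1=\pm1)$ the risk is

$$
b_1^2+(1-b_2)^2+b_2^2,
$$

and under $do(X_2=\pm1)$ the indices are exchanged. The predictor $b=(1/3,1/3)$ has risk $2/3$ in all four domains, while the causal predictor $b=0$ has risk $1$. So three cannot be replaced by two in Theorem 1, even if the minimality requirement of REx is used.

## 5 Conclusion

Equal risks under three interventions on an input remove that input's equation from the residual. When this is done for every input, only the equation of the target remains, and the predictor is causal. The argument uses one change of basis and one fact about quadratics.

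## Appendix A: Theory

### A.1 Proof of Proposition 1

Unique solvability of (1) again makes $L_0,\dots,L_p$ a basis, so (2) holds. Fix $j\geq1$. The intervened system is

$$
x_j=t,\qquad L_i(x)=\varepsilon_i\quad(i\ne j).
$$

It is invertible by assumption. Its solution is therefore $V+tu$, where $V$ is linear in $\varepsilon$ and does not depend on $t$, and $u$ is a deterministic vector with $u_j=1$ and $L_i(u)=0$ for $i\neq j$. The members of a basis cannot all vanish at $u\ne0$, so $L_j(u)\ne0$.

By (2), the residual is $c_jL_j(u)\,t+W$, with $W$ square-integrable and not depending on $t$. Three equal risks force $c_jL_j(u)=0$, and hence $c_j=0$. The right side of (2) is then $c_0L_0$, and comparing coefficients gives $c_0=1$ and $b_k=\beta_{0k}$. $\square$

### A.2 Proof of Proposition 2

Let $K=\{0,\dots,p\}\setminus J$ and $\sigma_i^2=\mathbb E\varepsilon_i^2$. As in the proof of Theorem 1, equal risks force $c_j=0$ for $j\in J$. Conversely, if these coefficients vanish, the residual is $\sum_{i\in K}c_i\varepsilon_i$ in every domain. The risks are then all equal to $\sum_{i\in K}c_i^2\sigma_i^2$.

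Let $a_i$ be the coefficient of $x_0$ in $L_i$, so that $a_0=1$ and $a_i=-\beta_{i0}$ for $i\ge1$. A form $\sum_{i\in K}c_iL_i$ is the residual of a linear predictor exactly when $\sum_{i\in K}a_ic_i=1$. Put $S=\sum_{i\in K}a_i^2/\sigma_i^2>0$. By Cauchy–Schwarz,

$$
1=\Big(\sum_{i\in K}a_ic_i\Big)^2\le S\sum_{i\in K}c_i^2\sigma_i^2,
$$

with equality exactly when $c_i=a_i/(S\sigma_i^2)$ for all $i\in K$. These coefficients define the unique predictor satisfying REx. Its residual is $L_0$ if and only if $a_i=0$ for all $i\in K\setminus\{0\}$, that is, if and only if no child of $Y$ lies outside $J$. $\square$
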